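# Identifiability of directed interactions from a single snapshot among all local linear dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structure factor of one stationary snapshot generically determines the directed interaction matrix $A$ of $K$ populations up to a time scale, if the dynamics is known to be reaction-diffusion with white noise. This work asks what remains when the dynamics is only known to be linear and local. We determine all interaction matrices of local models that reproduce the snapshot of a generic reaction-diffusion system. At differential order $2n$ they form an explicit open cone in a linear space of dimension $\lceil n/2\rceil$ for $n\le K-2$, of dimension $\lfloor K^2/4\rfloor$ for $n=K-1$, and of dimension $K^2$ for $n\ge K$. For $K\ge4$, the matrix $A$ is therefore identifiable against all models of order at most five, with arbitrary cross-diffusion, transport and finite-range noise. Identifiability fails at order six, because adding the cube of the drift can be compensated by local noise. At order $2K$ the snapshot says no more about $A$ than a single non-spatial covariance. The results also hold on a large class of sparse networks with independent noise. For true dynamics of higher order and $K\ge4$, the threshold is three times the true order.

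## 1 Introduction

A fixed tissue section shows where cells of different types are located, while the question of interest is usually which type acts on which. After linearization around a homogeneous steady state, these effects are the entries of an interaction matrix $A$. Without spatial information they cannot be read off a stationary Gaussian sample, since many drifts share one covariance matrix (Godrèche and Luck 2019).

Schlicke (2026) showed that space removes this ambiguity. For the equation $\partial_tu=Au+D\nabla^2u+\xi$, with diagonal $D$ and white noise, the structure factor generically determines all parameters up to a common time scale. That theorem compares the true system with other systems of the same form. However, cells also follow gradients of other cells, adhere to each other and are transported. These effects produce cross-diffusion, fourth-order and first-order terms, and noise that depends on the wavenumber. An observer with one section cannot exclude them beforehand.

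If drift and noise may depend arbitrarily on the wavenumber, every Fourier mode is a separate non-spatial problem and nothing is gained. Between these two extremes lies the assumption of locality. This work addresses the resulting question: which local linear dynamics produce exactly the same snapshot as a given reaction-diffusion system?

In the following, this question is answered for the interaction matrix at every differential order. Let $M=A-|k|^2D$ be the true drift. Generically, every isotropic competing drift of order below $2K-2$ is an odd polynomial in $M$ with coefficients that depend on $|k|^2$. For $K\ge4$, this makes $A$ identifiable up to order five, and $M^3$ destroys identifiability at order six. Drifts that do not commute with $M$ can occur only from order $2K-2$ on, and at order $2K$ the whole non-spatial ambiguity has returned. Section 2 introduces the models and the notion of identifiability. Section 3 contains the proofs, Section 4 applies them to tumor-immune tissue, and Section 5 discusses earlier work and limitations.

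## 2 Definitions and observables

Let $K\ge2$ and $d\ge1$. The fluctuation $u(x,t)\in\mathbb R^K$, $x\in\mathbb R^d$, follows the *true model*

$$\partial_tu=M(-\nabla^2)u+\xi,\qquad M(\kappa)=\sum_{j=0}^mM_j\kappa^j,\qquad A:=M(0),\tag{1}$$

with real $K\times K$ matrices $M_j$ and $m\ge1$. Throughout, $\kappa=|k|^2$. The noise is centered Gaussian and white in time. Its spatial covariance has the Fourier transform $\Sigma(\kappa)$, a real symmetric matrix polynomial of degree $s\ge0$. Reaction-diffusion systems are the case $m=1$, $M=A-\kappa D$. The model of Schlicke (2026) has, in addition, diagonal $D$ and $s=0$.

**Assumption 1 (Stability).** For all $\kappa\ge0$, $M(\kappa)$ is Hurwitz (its eigenvalues have negative real part) and $\Sigma(\kappa)\succ0$. The same holds for the leading coefficients $M_m$ and $\Sigma_s$.

This is assumed for the true model throughout. The stationary field is centered Gaussian, and its structure factor $S(\kappa)\succ0$ solves

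$$MS+SM^T+\Sigma=0.\tag{2}$$

Let $L_\kappa$ be the map $X\mapsto M(\kappa)X+XM(\kappa)^T$ on symmetric matrices, and let $\mu_1,\dots,\mu_K$ be the eigenvalues of $M(\kappa)$. Then

$$p:=\det L_\kappa=\prod_{i\le j}(\mu_i+\mu_j)=2^K\,h\,\det M,\qquad h:=\prod_{i<j}(\mu_i+\mu_j).\tag{3}$$

Since $M_m$ is Hurwitz, $\det M$ and $h$ are real polynomials in $\kappa$ of exact degrees $mK$ and $m\binom K2$, and $S=O(\kappa^{s-m})$ at infinity. The function $S=-\operatorname{adj}(L_\kappa)\Sigma/p$ is rational, and we consider it on all of $\mathbb C$. It has no pole on $[0,\infty)$.

**Definition 1 (Local model, mimic).** A *local model of order at most $r$* is an equation $\partial_tu=\mathcal Ju+\eta$ with the following properties.

- $\mathcal J$ is a $K\times K$ matrix of differential operators of order at most $r$ with real constant coefficients. Its symbol $J(k)$ is Hurwitz for all $k\in\mathbb R^d$.
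- $\eta$ is a real, centered, homogeneous Gaussian noise, white in time. Its spatial covariance is a compactly supported distribution with Fourier transform $\Gamma(k)\succ0$.

Its *interaction matrix* is $J(0)$. It is a *mimic* of (1) if it has the structure factor $S$, that is, if

$$J(k)S(|k|^2)+S(|k|^2)J(k)^*+\Gamma(k)=0\qquad\text{for all }k\in\mathbb R^d.\tag{4}$$

A mimic is *reversible* if $J(k)S(|k|^2)$ is Hermitian for all $k$.

A mimic need not be isotropic. Its stationary field has the same law as the true one, so no statistic of a snapshot separates the two.

**Definition 2 (Identifiability).** For $r\ge2m$, let $\mathcal I_r$ be the set of interaction matrices of mimics of order at most $r$. The matrix $A$ is *identifiable at order $r$* if $\mathcal I_r=\{cA:c>0\}$.

Time rescaling shows that $\mathcal I_r$ contains this half-line. By (4) at $k=0$, it is contained in the open convex cone

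$$\mathcal C:=\{B\in\mathbb R^{K\times K}:BS(0)+S(0)B^T\prec0\}.$$

This cone consists of the drifts that are compatible with the single covariance $S(0)$.

**Definition 3 (Nondegenerate, generic).** The true model is *nondegenerate* if:

- **(N1)** all complex roots of $p$ are simple, and each is a pole of $S$;
- **(N2)** $M_m$ and all $M(z)$, $z\in\mathbb C$, are nonderogatory.

A matrix $B$ is nonderogatory if its eigenspaces are one-dimensional, or equivalently if $I,B,\dots,B^{K-1}$ are linearly independent. A property is *generic* in a linear space of pairs $(M,\Sigma)$ if it holds outside the zero set of a nonzero polynomial on that space.

Theorem 11 shows that nondegeneracy is generic. Let $\mathcal P$ be the ring of real $K\times K$ matrix polynomials in $\kappa$, and put

$$\Gamma_J:=-(JS+SJ^T),\qquad\mathcal V:=\{J\in\mathcal P:\Gamma_J\in\mathcal P\},$$

$$\mathcal V_n:=\{J\in\mathcal V:\deg J\le n\},\qquad\mathcal A_n:=\{J(0):J\in\mathcal V_n\}.$$

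The last three sets are linear spaces. Finally, define

$$\Delta(\kappa):=g(\kappa,M(\kappa)),\qquad g(\kappa,\mu):=\det(\mu I+M(\kappa)).$$

## 3 Results

The first lemma removes anisotropy and the positivity constraints from the problem.

**Lemma 2 (Reduction to a linear problem).** *For $n\ge m$ we have $\mathcal I_{2n+1}\subset\mathcal A_n\cap\mathcal C$. For $n>m$,*

$$\mathcal I_{2n}=\mathcal I_{2n+1}=\mathcal A_n\cap\mathcal C.$$

*Proof.* Take a mimic of order at most $2n+1$ and a unit vector $\omega$. The symbol $J(t\omega)$ is a polynomial in $it$ with real coefficients. For real $t$, its entrywise real part is therefore $J_e(t^2)$, where $J_e\in\mathcal P$, $\deg J_e\le n$ and $J_e(0)=J(0)$. Since $S$ is real and $\Gamma(-k)=\overline{\Gamma(k)}$, the real part of (4) reads

$$\Gamma_{J_e}(t^2)=\tfrac12\big(\Gamma(t\omega)+\Gamma(-t\omega)\big).$$

The right-hand side extends to an entire function of $t$, because $\Gamma$ is the Fourier transform of a compactly supported distribution. Thus the rational function $\Gamma_{J_e}$ has no pole and is a polynomial. This gives $J_e\in\mathcal V_n$ and proves the inclusion.

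Conversely, let $n>m$ and $J\in\mathcal V_n$ with $J(0)\in\mathcal C$. For $c>0$ put

$$J_c:=J+c\,\kappa(1+\kappa)^{n-m-1}M,\qquad\Gamma_{J_c}=\Gamma_J+c\,\kappa(1+\kappa)^{n-m-1}\Sigma.\tag{5}$$

Then $J_c\in\mathcal V_n$ and $J_c(0)=J(0)$. Since $\Gamma_J(0)\succ0$, we have $\Gamma_{J_c}\succ0$ on an interval $[0,\delta]$ that does not depend on $c$.

On $[\delta,\infty)$ we have $\|\Gamma_J\|\le C(1+\kappa)^{n-m+s}$. By Assumption 1, $\kappa(1+\kappa)^{n-m-1}\Sigma\succeq\sigma(1+\kappa)^{n-m+s}I$ there, for some $\sigma>0$. Hence $\Gamma_{J_c}\succ0$ on $[0,\infty)$ for large $c$. As $S\succ0$, Lyapunov's theorem shows that $J_c(\kappa)$ is Hurwitz. So $(J_c,\Gamma_{J_c})$ is a mimic of order at most $2n$. ∎

**Lemma 3 (Two families of solutions).**

1. *If the real polynomial $f(\kappa,\mu)$ is odd in $\mu$, then $f(\kappa,M)\in\mathcal V$.*
2. *$\Delta S\in\mathcal P$, and consequently $\mathcal P\Delta\subset\mathcal V$.*
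3. *$\Delta$ commutes with $M$, has degree $Km$ and an invertible leading coefficient, and $\det\Delta=2^Kh^2\det M$.*

*Proof.* By (2), the following sum telescopes:

$$M^aS-S(-M^T)^a=-\sum_{j=0}^{a-1}M^{a-1-j}\,\Sigma\,(-M^T)^j.$$

Therefore

$$f(\kappa,M)S-S\,f(\kappa,-M^T)\in\mathcal P\qquad\text{for every real polynomial }f.\tag{6}$$

For odd $f$ this is the first claim. For $f=g$, the Cayley–Hamilton theorem gives $g(\kappa,-M^T)=0$, which is the second claim.

The eigenvalues of $\Delta=\prod_j(M+\mu_jI)$ are $\prod_j(\mu_i+\mu_j)$, which yields the determinant. Moreover $\Delta=\sum_je_jM^{K-j}$, where $e_j$ is the sum of the principal $j\times j$ minors of $M$. So $\deg\Delta\le Km$, and the coefficient of $\kappa^{Km}$ is $\prod_j(M_m+\nu_jI)$, with $\nu_j$ the eigenvalues of $M_m$. It is invertible because $M_m$ is Hurwitz. ∎

For example, the drift $M^3$ is compensated by the polynomial

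$$\Gamma_{M^3}=M^2\Sigma-M\Sigma M^T+\Sigma(M^T)^2.$$

To show that the two families generate all solutions, we examine the poles of $S$. Under (N1), each root $z$ of $p$ is of exactly one of two types.

- **Type I:** $z$ is a simple root of $\det M$. Choose $v\ne0$ with $M(z)v=0$. Put $U_z:=\mathbb Cv$ and $R_z:=vv^T$.
- **Type II:** $z$ is a simple root of $h$. Then $M(z)$ is invertible, and it has independent eigenvectors $v,w$ with eigenvalues $\mu,-\mu\ne0$. Put $U_z:=\mathbb Cv+\mathbb Cw$ and $R_z:=vw^T+wv^T$.

In both cases $U_z$ is the range of $R_z$, and $L_zR_z=0$.

**Lemma 4 (Conditions at the poles).** *Assume (N1) and let $J\in\mathcal P$.*

1. *$J\in\mathcal V$ if and only if, for every root $z$ of $p$, there is $c_z\in\mathbb C$ with $J(z)=c_zM(z)$ on $U_z$.*
2. *The following are equivalent: (a) $J\in\mathcal P\Delta$; (b) $JS\in\mathcal P$; (c) $J(z)U_z=0$ for every root $z$ of $p$.*

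*Proof.* By (N1), $S$ has a simple pole at $z$, and by (2) its residue lies in $\ker L_z$. This kernel is one-dimensional, because $z$ is a simple root of $\det L_\kappa$. The residue is thus a nonzero multiple of $R_z$. In particular, $U_z$ does not depend on the choices made above.

It follows that $\Gamma_J$ is regular at $z$ if and only if $J(z)R_z+R_zJ(z)^T=0$. Write $\ell_v(x)=v^Tx$ and read this equation as an identity of quadratic forms.

- For type I it says $\ell_{J(z)v}\,\ell_v=0$, that is, $J(z)v=0$.
- For type II it says $\ell_{J(z)v}\,\ell_w+\ell_v\,\ell_{J(z)w}=0$. Since $\ell_v$ and $\ell_w$ are coprime, this is equivalent to $J(z)v=\nu v$ and $J(z)w=-\nu w$ for some $\nu$.

With $c_z=\nu/\mu$ in the second case, this proves the first claim.

For the second claim, (a) implies (b) by Lemma 3, and (b) implies (c) by taking residues. In particular, $\Delta(z)U_z=0$.

Now assume (c). Fix $z$ and let $\rho=\dim U_z$. Let $T$ be a constant invertible matrix whose first $\rho$ columns span $U_z$, and let $\Lambda=\operatorname{diag}((\kappa-z)I_\rho,I_{K-\rho})$. Then $\Delta T=\Delta_1\Lambda$ and $JT=J_1\Lambda$ with complex matrix polynomials $\Delta_1,J_1$. By Lemma 3, $\det\Delta$ vanishes at $z$ to order exactly $\rho$, so $\Delta_1(z)$ is invertible. Hence $J\Delta^{-1}=J_1\Delta_1^{-1}$ is regular at $z$. All zeros of $\det\Delta$ are roots of $p$, so the real rational matrix $J\Delta^{-1}$ is a polynomial. ∎

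**Theorem 5 (All polynomial solutions).** *Assume (N1). The elements of $\mathcal V$ are exactly the matrices*

$$J=q(\kappa)M+X(\kappa)\Delta,\qquad q\in\mathbb R[\kappa],\quad\deg q<m\tbinom K2,\quad X\in\mathcal P,$$

*and this representation is unique. Moreover, $\dim\mathcal V_{Km-1}=m\binom K2$.*

*Proof.* These matrices lie in $\mathcal V$ by Lemma 3. Conversely, let $J\in\mathcal V$. At each of the $m\binom K2$ roots of $h$, the number $c_z$ of Lemma 4 is unique, and $c_{\bar z}=\overline{c_z}$. Interpolation gives a real $q$ of the stated degree with $q(z)=c_z$.

Then $J-qM$ vanishes on $U_z$ at the roots of type II. At the roots of type I, both $J$ and $M$ vanish on $U_z$. By Lemma 4, $J-qM\in\mathcal P\Delta$. If $qM\in\mathcal P\Delta$, then $q$ vanishes at all roots of $h$, so $q=0$. This gives uniqueness.

The leading coefficient of $\Delta$ is invertible, so every element of $\mathcal P$ has a unique remainder of degree less than $Km$ modulo $\mathcal P\Delta$. Hence $\mathcal V=\mathcal P\Delta\oplus\mathcal V_{Km-1}$, and the dimension follows. ∎

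The representation does not display the degree of $J$, since the leading terms of $qM$ and $X\Delta$ can cancel. The next theorem controls this cancellation by a commutator.

**Theorem 6 (Rigidity at low order).** *Let the true model be nondegenerate and $n<(K-1)m$. Then a basis of $\mathcal V_n$ is*

$$\{\kappa^bM^a:\ a\ge1\text{ odd},\ b\ge0,\ am+b\le n\}.$$

*Proof.* These matrices lie in $\mathcal V_n$ by Lemma 3 and are independent by (N2). Let $J=qM+X\Delta\in\mathcal V_n$. Since $\Delta$ commutes with $M$,

$$MJ-JM=(MX-XM)\Delta.$$

The left-hand side has degree at most $m+n<Km$, whereas a nonzero element of $\mathcal P\Delta$ has degree at least $Km$. Therefore $J$ commutes with $M$.

By (N2), $M$ is nonderogatory over the field $\mathbb R(\kappa)$. Every matrix commuting with it is then a polynomial in it, so

$$J=\sum_{a=0}^{K-1}f_a(\kappa)M^a$$

with rational functions $f_a$. If some $f_a$ had a pole at $z$, the most singular terms would give a linear relation between $I,M(z),\dots,M(z)^{K-1}$. So the $f_a$ are polynomials.

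Let $n'=\max_a(\deg f_a+am)$. The coefficient of $\kappa^{n'}$ in $J$ is a nontrivial combination of $I,M_m,\dots,M_m^{K-1}$, and so it is nonzero. Hence $\deg f_a+am\le n$ for all $a$.

It remains to exclude even powers. Let $E=\sum_{a\text{ even}}f_aM^a$. The odd part of $J$ lies in $\mathcal V$, so $E\in\mathcal V$, that is, $ES+SE^T\in\mathcal P$. On the other hand, (6) gives $ES-SE^T\in\mathcal P$. Adding the two yields $ES\in\mathcal P$, and Lemma 4 gives $E\in\mathcal P\Delta$. Since $\deg E\le n<Km$, we obtain $E=0$. ∎

**Theorem 7 (The compatible interaction matrices).** *Let the true model be nondegenerate.*

1. *For $n<(K-1)m$, we have $\mathcal A_n=\operatorname{span}\{A^a:a\text{ odd},\ am\le n\}$.*
2. *For $n\ge Km$, we have $\mathcal A_n=\mathbb R^{K\times K}$ and $\mathcal I_{2n}=\mathcal C$. This part does not require nondegeneracy.*
3. *For reaction-diffusion systems ($m=1$),*

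$$\dim\mathcal A_n=\begin{cases}\lceil n/2\rceil,&n\le K-2,\\ \lfloor K^2/4\rfloor,&n=K-1,\\ K^2,&n\ge K.\end{cases}$$

*Proof.* The first part is Theorem 6 evaluated at $\kappa=0$. For the second, $\Delta(0)$ is invertible because $A$ is Hurwitz. For every matrix $B$, the polynomial $B\Delta(0)^{-1}\Delta$ lies in $\mathcal V_{Km}$ and has the value $B$ at zero. Lemma 2 then gives $\mathcal I_{2n}=\mathcal C$.

In the third part, the first case uses that $A$ is nonderogatory, and only $n=K-1$ remains. Suppose $J=\kappa J'\in\mathcal V_n$. Then $\Gamma_{J'}=\Gamma_J/\kappa$ can only have a pole at zero, where $S$ is regular. So $J'\in\mathcal V_{n-1}$. The kernel of $J\mapsto J(0)$ on $\mathcal V_n$ is therefore $\kappa\mathcal V_{n-1}$.

Counting the basis in Theorem 6 gives $\dim\mathcal V_{K-2}=\lfloor(K-1)^2/4\rfloor$. With Theorem 5,

$$\dim\mathcal A_{K-1}=\binom K2-\Big\lfloor\frac{(K-1)^2}4\Big\rfloor=\Big\lfloor\frac{K^2}4\Big\rfloor.\qquad∎$$

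**Corollary 8 (Sharp threshold).** *Let the true model be nondegenerate and $r\ge2m$.*

1. *For $K\ge4$, $A$ is identifiable at order $r$ if and only if $r<6m$.*
2. *For $K\in\{2,3\}$, $A$ is identifiable at every order $r<4m$. For $m=1$ this bound is sharp.*

*In both ranges of identifiability, $\mathcal V_{\lfloor r/2\rfloor}$ consists of scalar polynomial multiples of $M$.*

*Proof.* Put $n=\lfloor r/2\rfloor$. If $K\ge4$ and $n<3m$, or if $K=3$ and $n<2m$, Theorem 6 applies and only the power $a=1$ occurs. If $K=2$, the space $\mathcal V_{2m-1}$ has dimension $m$ by Theorem 5, so it is spanned by $M,\kappa M,\dots,\kappa^{m-1}M$. In all these cases, $\mathcal I_r\subset\mathbb RA\cap\mathcal C=\{cA:c>0\}$.

For small $\varepsilon\ne0$, the matrix $A+\varepsilon A^3$ lies in $\mathcal A_{3m}\cap\mathcal C=\mathcal I_{6m}$. For $K\ge4$ it is not a multiple of $A$, by (N2). For $m=1$ and $K\in\{2,3\}$, Theorem 7 gives $\dim\mathcal A_2\ge2$. Since $\mathcal C$ is an open neighborhood of $A$, the set $\mathcal I_4$ is larger than the half-line. ∎

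In particular, $\mathcal V_m=\mathbb RM$ for every $K\ge2$. Among isotropic models of its own order, the whole pair $(M,\Sigma)$ is thus determined up to the time scale.

**Corollary 9 (Equilibrium mimics).** *Under (N1), there is no reversible mimic of order less than $2Km$. There is always one of order at most $2(2K-1)m+2s$.*

*Proof.* A reversible mimic satisfies $J(k)S=-\Gamma(k)/2$. As in the proof of Lemma 2, this implies $J_eS\in\mathcal P$. Hence $J_e\in\mathcal P\Delta$ by Lemma 4. Since $J_e(0)\ne0$, we have $\deg J_e\ge Km$.

For existence, let $N=\Delta S$. This polynomial has degree at most $(K-1)m+s$ and is invertible on $[0,\infty)$. For $J=-N^T\Delta$, the matrix $JS=-N^TN$ is a symmetric polynomial and is negative definite on $[0,\infty)$. By Lyapunov's theorem, $(J,2N^TN)$ is a reversible mimic. ∎

The terms of high order can be replaced by smooth interaction kernels of arbitrarily short range.

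**Corollary 10 (Short-range kernels).** *Let $B\in\mathcal C$ and $\ell>0$. There are $c>0$ and smooth real radial matrix kernels $W,Z$, supported in $\{|x|\le\ell\}$, with the following property. The drift $J=cM+\widehat W$ is Hurwitz, the noise spectrum $\Gamma=c\Sigma+\widehat Z$ is positive definite, equation (4) holds, and $J(0)=B$.*

*Proof.* Let $b$ be a smooth radial probability density supported in this ball, and let $J_0=B\Delta(0)^{-1}\Delta$. Put

$$J=\hat b\,J_0+c(1-\hat b)M,\qquad\Gamma=\hat b\,\Gamma_{J_0}+c(1-\hat b)\Sigma.$$

Then (4) holds and $J(0)=B$. The kernels $W,Z$ are differential operators applied to $b$, so they have the required form.

Near $k=0$ we have $\Gamma\succ0$ for all $c$, since $\Gamma_{J_0}(0)\succ0$ and $0<\hat b\le1$ there. Outside such a neighborhood, $\hat b\,\Gamma_{J_0}$ is bounded and $(1-\hat b)\Sigma$ is uniformly positive definite. So $\Gamma\succ0$ for large $c$, and $J$ is Hurwitz by Lyapunov's theorem. ∎

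We now show that the hypotheses are generic, also when most entries of $A$ and $\Sigma$ vanish. A directed graph is *semiconnected* if any two vertices are joined by a directed path in at least one direction. Strongly connected graphs and directed chains are examples. A matrix $B$ is *supported* on the graph if $B_{ji}\ne0$ only for edges $i\to j$.

**Theorem 11 (Genericity).** *Let $G$ be a semiconnected graph on $\{1,\dots,K\}$. Let $\mathcal L$ be a linear space of pairs $(M,\Sigma)$ of degrees at most $(m,s)$. Suppose that $\mathcal L$ contains every pair in which $\Sigma$ is constant and diagonal, and $M$ is a diagonal polynomial of degree at most $m$ plus a constant matrix supported on $G$. Then nondegeneracy is generic in $\mathcal L$.*

*Proof.* **Step 1: one example suffices.** Suppose that one pair in $\mathcal L$ satisfies (N1) and (N2), with $p$ of full degree. Resultants below are taken with respect to the maximal possible degrees, so they are polynomials on $\mathcal L$.

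Let $Q=\operatorname{adj}(L_\kappa)\Sigma$. Condition (N1) says that $p'Q\ne0$ at every root of $p$. Choose a real linear functional $\lambda$ such that, for the example, $\lambda(Q)$ is nonzero at these roots. The resultant of $p$ and $p'\lambda(Q)$ is nonzero at the example, and (N1) holds wherever it is nonzero.

Next, consider the maximal minors of the $K^2\times K$ matrix with columns $I,M,\dots,M^{K-1}$. They have degree at most $m\binom K2$, and their top coefficients are the corresponding minors for $M_m$. Condition (N2) says that they have no common zero in $\mathbb C\cup\{\infty\}$. For the example, some two real linear combinations of them have no common zero. Their resultant is nonzero at the example, and (N2) holds wherever it is nonzero.

**Step 2: a weakly coupled example.** Choose $\phi_i(\kappa)=-a_i-d_i\kappa^m$, with $a_i>0$ and distinct $d_i>0$, such that:

- (α) the polynomial $\prod_{i\le j}(\phi_i+\phi_j)$ has simple roots;
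- (β) no three of the $\phi_i$ agree at a point of $\mathbb C$.

Condition (α) holds if the numbers $(a_i+a_j)/(d_i+d_j)$, $i\le j$, are distinct. This is so for $a_i=2^i$ and $d_i=1$, the reference point of Schlicke (2026). A small perturbation makes the $d_i$ distinct and no three points $(d_i,a_i)$ collinear, which gives (β).

Let $M_\varepsilon=\operatorname{diag}(\phi_i)+\varepsilon B$, with $B$ supported on $G$. Order each pair $i\ne j$ so that there is a path from $i$ to $j$, and let $\ell$ be the length of a shortest one. Expanding the resolvent in $\varepsilon$ and multiplying by the determinant gives

$$\operatorname{adj}\big(\mu I-M_\varepsilon(z)\big)_{ji}=\varepsilon^\ell\Big(\sum_PB^P\prod_{l\notin P}\big(\mu-\phi_l(z)\big)+O(\varepsilon)\Big).\tag{7}$$

Here $P$ runs over the shortest paths from $i$ to $j$, and $B^P$ is the product of the weights along $P$. Both sides are polynomials, so the error is locally uniform in $(z,\mu)$.

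Consider the finitely many points $(z,\mu)$ with $\mu=\phi_j(z)=\pm\phi_i(z)$. At each of them, $\mu\ne\phi_l(z)$ for all $l\notin\{i,j\}$, by (β) or (α). Distinct paths give distinct monomials $B^P$. We can therefore fix $B$ such that, for all pairs, the sum in (7) is nonzero at all these points.

**Step 3: (N2) holds for small $\varepsilon>0$.** The leading coefficient of $M_\varepsilon$ has distinct eigenvalues. Suppose that $\operatorname{adj}(\mu_\varepsilon I-M_\varepsilon(z_\varepsilon))=0$ along a sequence $\varepsilon\to0$. For large $|z|$ the Gershgorin discs of $M_\varepsilon(z)$ are disjoint, uniformly in $\varepsilon\le1$. So $(z_\varepsilon,\mu_\varepsilon)$ is bounded. A subsequence converges to a point with $\mu=\phi_i(z)=\phi_j(z)$ for some $i\ne j$. This contradicts (7).

**Step 4: (N1) holds for a suitable $\Sigma$.** For small $\varepsilon$ the roots of $p$ are simple by (α). Each root $z_\varepsilon$ tends to a root $z$ of exactly one $\phi_i+\phi_j$, where $i=j$ is allowed. By (3), $M_\varepsilon(z_\varepsilon)$ has eigenvalues $\mu_\varepsilon\to\phi_j(z)$ and $-\mu_\varepsilon\to\phi_i(z)$.

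Let $x^T$ be row $i$ of $\operatorname{adj}(-\mu_\varepsilon I-M_\varepsilon(z_\varepsilon))$, and let $y^T$ be row $j$ of $\operatorname{adj}(\mu_\varepsilon I-M_\varepsilon(z_\varepsilon))$. Then

$$x^TM_\varepsilon(z_\varepsilon)=-\mu_\varepsilon x^T,\qquad y^TM_\varepsilon(z_\varepsilon)=\mu_\varepsilon y^T.$$

By (α), $x_i\to\prod_{l\ne i}(\phi_i(z)-\phi_l(z))\ne0$. Also $y_i\ne0$, by (7) if $i\ne j$ and because $y=x$ if $i=j$. Thus $x^T\Sigma y$ is a nonzero linear form in the diagonal matrix $\Sigma$.

Fix a small $\varepsilon$, and choose a positive diagonal $\Sigma$ on which these finitely many forms are nonzero. If $S$ were regular at $z_\varepsilon$, multiplying (2) by $x^T$ and $y$ would give $x^T\Sigma y=0$. Hence every root of $p$ is a pole. ∎

**Remark 1 (Lattices).** Replace $\mathbb R^d$ by $\mathbb Z^d$ and $\kappa$ by $\sum_j(2-2\cos k_j)$. Let the competing drift have range $n$ in the graph distance, with noise of finite range. On a coordinate axis, the real part of its symbol is a polynomial in $\kappa$ of degree at most $n$. Conversely, such a polynomial has range at most $n$. The proof of Lemma 2 therefore applies with range $n$ in place of order $2n$. For $K\ge4$, the interactions of a generic system with nearest-neighbor diffusion are identifiable against all models of range two, but not of range three.

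**Remark 2 (Where nondegeneracy fails).** If the true model is reversible, then $S=-\frac12M^{-1}\Sigma$ has poles only at roots of $\det M$, and (N1) fails. The poles of type II are thus a signature of broken detailed balance.

## 4 Application to tumor-immune tissue

Consider $K=3$ cell types with $M=A-\kappa D$, diagonal $D$ and generic parameters. By Corollary 8, $A$ remains identifiable if the fitted model also allows cross-diffusion, directed transport and noise of finite range.

At fourth order, one further direction appears. Let $e_2(M)$ be the sum of the principal $2\times2$ minors of $M$. The Cayley–Hamilton theorem gives $\Delta=2(M^3+e_2(M)M)$. In the element

$$\big((\operatorname{tr}D)I-D\big)\big(M^3+e_2(M)M\big)-\prod_{i<j}(D_i+D_j)\,\kappa^2M$$

of $\mathcal V$, the terms of degree three cancel. By Theorem 5, it forms a basis of $\mathcal V_2$ together with $M$ and $\kappa M$. Hence

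$$\mathcal A_2=\operatorname{span}\big\{A,\ \big((\operatorname{tr}D)I-D\big)\big(A^3+e_2(A)A\big)\big\}.$$

At sixth order, every matrix in $\mathcal C$ is possible. Take the tumor, effector and macrophage example of Schlicke (2026), with $D=\operatorname{diag}(1,2,1.4)$ and

$$A=\begin{pmatrix}-1&-0.6&0.5\\0.7&-1.2&-0.5\\0.4&0.2&-1.4\end{pmatrix},\qquad\Sigma=\begin{pmatrix}1&0.15&-0.1\\0.15&0.9&0.05\\-0.1&0.05&1.2\end{pmatrix}.$$

That work matches a reaction-diffusion model with the transposed matrix $A^T$ at one wavenumber, and shows that the spectra separate away from it. Solving (2) at $\kappa=0$ gives, to three decimals,

$$S(0)=\begin{pmatrix}0.521&0.089&0.147\\0.089&0.421&0.014\\0.147&0.014&0.473\end{pmatrix},$$

$$-\big(A^TS(0)+S(0)A\big)=\begin{pmatrix}0.799&0.178&-0.061\\0.178&1.111&0.197\\-0.061&0.197&1.190\end{pmatrix}.$$

The last matrix is strictly diagonally dominant with positive diagonal, so $A^T\in\mathcal C$. By (5), for large $c$ the sixth-order drift

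$$J(\kappa)=A^T\Delta(0)^{-1}\Delta(\kappa)+c\,\kappa(1+\kappa)M(\kappa)$$

with noise $\Gamma_J$ is a mimic. Its interaction matrix reverses every directed effect, and its structure factor agrees with the true one at every wavenumber. This conclusion does not use nondegeneracy.

For larger panels the loss is gradual. Fourth-order terms, such as those used for adhesion, do not affect identifiability once $K\ge4$. At order six the matrices $A+\varepsilon A^3$ become compatible with the data, so that indirect effects can pass for direct ones. In a cascade $1\to2\to3\to4$, for instance, $A_{41}=0$ while $(A^3)_{41}=A_{43}A_{32}A_{21}\ne0$. Below order $2K-2$, every eigenvector of $A$ is still an eigenvector of each compatible matrix.

## 5 Discussion

By Corollary 8 and Theorem 11, recovering the direction of interactions from a snapshot does not require knowledge of the precise transport law or noise spectrum. It does require a bound on the differential order. For $K\ge4$ the critical order is three times the true one, however many populations are observed. The spaces $\mathcal A_n$ do not depend on $\Sigma$ among nondegenerate models. Corollary 10 shows that a small interaction range alone cannot replace the bound on the order.

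The closest earlier result is the global identifiability theorem of Schlicke (2026). It follows from $\mathcal V_1=\mathbb RM$ and Theorem 11. That work points out that its conclusion depends on the model class, and it leaves general wavenumber-dependent noise open. Its genericity statement also does not specifically cover sparse $A$ or diagonal $\Sigma$, which form sets of measure zero. Three ideas are taken from it: the linearity of (2) in the parameters for fixed $S$, the use of residues, and the diagonal reference point. The denominator (3) appears for two populations in the explicit spectra of Shmakov et al. (2024).

For one non-spatial covariance, the ambiguity $\mathcal C$ is removed by restricting the graph (Dettling et al. 2023; Garcez Vicente and Salehkaleybar 2026) or by using non-Gaussian cumulants (Recke and Hansen 2026). Schwank and Drton (2026) treat nonlinear drifts on acyclic graphs. Here the competing models are subject to no graph restriction. The principle that locality lets a steady state determine its generator was proposed for open quantum systems by Bairey et al. (2020), on the basis of parameter counting and numerical evidence. Gopalakrishnan (2026) expresses locality of Gaussian dynamics through polynomial drift and noise symbols, in a study of the cost of maintaining a steady state.

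Several algebraic tools are classical. The Cayley–Hamilton argument in Lemma 3 is that of Jameson (1968). The second part of Lemma 4 is an instance of a coprime matrix fraction description (Kailath 1980). Odd functions of a constant matrix are central to the theory of shared Lyapunov solutions (Cohen and Lewkowicz 2009). To our knowledge, the classification in Theorems 5 to 7 and the resulting thresholds are new. Corollary 9 is a Gaussian analog, with bounds on the order, of the conjecture that non-equilibrium pair statistics have an equilibrium realization (Zhang and Torquato 2020). It does not address that conjecture for point configurations.

The results have limitations. They concern exact structure factors of linear systems in which all populations are observed. The proofs use complex poles and give no estimate of statistical conditioning. The mimics change the noise together with the drift, so quantitative prior knowledge of either can shrink the compatible set. The true model is assumed isotropic, and Theorem 11 covers sparse networks only when they are semiconnected. Finally, for a generic reaction-diffusion system with white noise, the least order of an equilibrium mimic is only shown to lie between $2K$ and $4K-2$. Its exact value remains open.
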